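# Small Private Sketches over Many Turnstile Substreams Might as Well Be Linear Sketches with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream that is divided among sites or time periods is often analyzed by summarizing each substream with differential privacy and combining the summaries. The standard summary is a random linear sketch with Gaussian noise. We prove that, for small summaries of many substreams with deletions, this design is essentially optimal for every task.

Suppose that $k$ sites hold vectors in $\mathbb Z^m$, that each publishes one $s$-bit message satisfying $\rho$-zCDP with $\rho\le1/3$, and that the messages solve some task on the sum $x$ of the vectors. Assume that $k\ge C(s^{14}+\log m)$ and that the protocol tolerates site vectors of either sign that are polynomially larger than $x$. Then the task can be solved from $Ax+\mathcal N(0,\sigma^2I)$, with failure probability larger by at most $0.01$. Here $A$ is a random matrix with $O(s)$ rows and columns of norm at most one, and $\sigma^2=\Omega(k/\rho)$. The noise level is optimal up to an absolute constant, and the size up to a logarithmic factor.

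As an application, we classify sums $\sum_jg(x_j)$ over bounded frequencies in this model. For constant $\rho$, $m$ a large polynomial in $k$, and additive error a small constant times $m$, they have private sketches of $O(\log m)$ bits if $g$ is quadratic and need $k^{\Omega(1)}$ bits otherwise. Without privacy, $O(\log m)$ bits always suffice.

## 1 Introduction

Large streams are rarely processed as a whole. They are divided among devices, organizations, or time periods, and each part is compressed into a sketch. When the data are sensitive and the aggregator is not trusted, every sketch has to be differentially private before it is combined with the others.

One construction dominates this area. Each part multiplies its frequency vector by a shared random matrix and adds Gaussian noise, and the results are added up [1, 2]. DPSW-Sketch, due to Wang, Wang, and Chen [3], applies this idea to sliding windows. It covers a window of length $w$ with about $\sqrt w$ substreams, keeps noisy Count-Min sketches for each, and sums their estimates. The noise grows with the number of substreams. The authors leave private federated sketches for distributed streams as future work.

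This raises the question of whether a different kind of sketch could do better. A site may compute a nonlinear function of its data, use any noise distribution, and react to messages already published. The task may also be nonlinear, such as counting distinct items or recovering heavy hitters. Without privacy, Li, Nguyen, and Woodruff [4] showed that algorithms supporting deletions might as well be linear sketches. Their theorem does not control the sensitivity of the sketch or the noise it tolerates, and these two quantities determine the cost of privacy.

**Our Contributions.** We prove a private counterpart of that theorem.

- **Universality (Theorem 4.5).** Consider a protocol in which each of $k\ge C(s^{14}+\log m)$ sites sends one private $s$-bit message, and which accepts signed site vectors polynomially larger than their sum. Its entire transcript, on a suitable random splitting of the sum, can be simulated from one linear sketch with $22s$ rows and Gaussian noise. For $\rho$-zCDP with $\rho\le1/3$, the sketch has sensitivity one and noise variance $k/(600\rho)$. The sites could generate noise of this order themselves. The theorem also covers $(\varepsilon,\delta)$-DP with $\varepsilon^2/8+\delta\le1/6$.
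- **A normal form (Corollary 5.1).** Under the same hypotheses, nonlinear processing, non-Gaussian noise, and dependence on earlier messages save at most a constant factor in $\rho$ and a logarithmic factor in size.
- **A dichotomy (Theorem 5.3).** In the same model, among additive statistics of bounded frequencies, only the quadratic ones have small private sketches. For distinct counting, and for every frequency moment other than the first two, privacy increases the sketch size exponentially when $m$ is a large polynomial in $k$.

The restrictions matter. The theorem does not cover protocols that are correct only for insertions or only for short substreams, which is the setting analyzed in [3]. It does not cover sites that speak repeatedly. The reduction is not computationally efficient, and we have not optimized the exponent 14.

## 2 Related Work

Private linear sketches are analyzed in [1, 2], and frequency estimation across several parties in [5]. Mergeable private sketches for distinct counting appear in [6, 7]. These works study particular constructions or particular problems.

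Optimality results are known for restricted tasks. Summation across $k$ untrusting parties needs error $\Omega(\sqrt k)$ [8]. Factorization mechanisms are nearly optimal for linear queries in the non-interactive local model [9], and Gaussian noise is nearly optimal for unbiased mean estimation [10]. Randomized response is optimal when each party holds one bit [11]. Separations between private and non-private space are known under cryptographic assumptions [12] and, unconditionally, for user-level privacy [13]. Our separation is unconditional and event-level, in the multi-site model.

The closest results are the non-private reductions to linear sketches. The reduction in [4] needs extremely long streams, and some assumption on stream length is necessary [14]. Hosseini, Lovett, and Yaroslavtsev [15] treat modular updates by giving the players random masks and applying Chang's lemma [16] to the resulting Fourier spectrum. Jiang, Liu, and Yu [17] develop a Fourier approach for integer streams of polynomial length. Our use of masks and Chang's lemma follows this line. We also use barycentric spanners [18] and classical inequalities, which are named where they appear. The new steps use privacy to confine the spectrum to a neighborhood of the origin and to extract Gaussian noise of the optimal variance from the masks.

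## 3 Preliminaries

We write $e_j$ for the $j$-th basis vector, $\|\cdot\|$ for the Euclidean norm, and $G$ for a standard Gaussian vector. If $Z$ has law $p$ on $\mathbb Z^m$, then $p^{+v}$ is the law of $Z+v$, and $\hat p(\xi)=\mathbb E\,e^{\mathrm i\langle\xi,Z\rangle}$. Total variation distance is denoted by $\mathrm{TV}$. The squared Hellinger distance is $H^2(P,Q)=1-\sum\sqrt{PQ}$, and it is at most $\mathrm{TV}(P,Q)$.

**Protocols.** Site $i\in[k]$ holds $x^{(i)}\in\mathbb Z^m$ with $\|x^{(i)}\|_\infty\le M$. This is the net frequency vector of a substream of insertions and deletions. The sites speak once each, in order. A message has $s\ge1$ bits and may depend on the site's vector, private coins, public coins, and earlier messages. The *transcript* consists of the public coins and all messages, and the output is computed from it. A protocol is *simultaneous* if no site reads earlier messages.

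**Privacy Definition.** Privacy is at the event level, so two vectors are neighbors if they differ by $\pm e_j$ for some $j$. A privacy condition on a protocol is required of each site's message, for every value of the public coins and every possible sequence of earlier messages.

We call a protocol *$\beta$-private* if the message distributions of neighbors satisfy $H^2\le\beta$. The standard definitions imply this one.

- Under $\rho$-zCDP [19], all Rényi divergences of order $\alpha>1$ are at most $\rho\alpha$. Hence $1-H^2\ge e^{-\mathrm{KL}/2}\ge e^{-\rho/2}$, and we can take $\beta=\rho/2$.
- Under $(\varepsilon,\delta)$-DP, the two distributions are images under a common channel of $(\delta,(1-\delta)q,(1-\delta)(1-q),0)$ and its reversal, where $q=e^\varepsilon/(1+e^\varepsilon)$ [20]. Hence $1-H^2\ge(1-\delta)\operatorname{sech}(\varepsilon/2)$, and we can take $\beta=\varepsilon^2/8+\delta$.

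Throughout, $0<\beta\le1/6$.

**Problem Formulation.** A *task* assigns a set of acceptable outputs to each $x$ in some subset of $\mathbb Z^m\cap[-n,n]^m$. A protocol solves it with failure probability $\varphi$ if, whenever the site vectors sum to such an $x$, the output is acceptable with probability at least $1-\varphi$.

A *Gaussian sketch* with $r$ rows and noise $\sigma$ is a random pair $(A,\mathsf{Dec})$, independent of $x$. The matrix $A\in\mathbb R^{r\times m}$ has columns of norm at most one, and the output is $\mathsf{Dec}(Ax+\sigma G)$. Shared randomness is not counted toward size, either for protocols or for sketches.

The easy direction of the equivalence is the following.

**Proposition 3.1.** *Let $0<\eta<1$. A Gaussian sketch with $r$ rows and noise $\sigma\ge1$ can be implemented, up to total variation $\eta$, by a simultaneous $k$-site protocol that satisfies $(k/\sigma^2)$-zCDP and has messages of $O(r\log(2krmM/\eta))$ bits.*

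*Proof.* Site $i$ computes $Ax^{(i)}+\mathcal N(0,\frac{\sigma^2}{2k}I)$, which is $(k/\sigma^2)$-zCDP [19]. It clips each coordinate to magnitude $mM+\sigma\sqrt{r/\eta}$ and rounds it to a multiple of $\eta\sigma/(2k\sqrt r)$. By Chebyshev's inequality, clipping changes anything with probability at most $\eta/2$.

The aggregator sums the messages and adds $\mathcal N(0,\frac{\sigma^2}2I)$. The total rounding error has norm at most $\eta\sigma/4$, so it changes the resulting distribution by at most $\eta/2$. ∎

**Two Probabilistic Tools.** Call a finitely supported distribution $p$ on $\mathbb Z^m$ *$j$-smooth* if $H^2(p,p^{+e_j})\le2.4\beta$. The first tool is a Hellinger form of the Chapman–Robbins inequality.

**Lemma 3.2.** *Let $p$ be $j$-smooth. Suppose $f:\mathbb Z^m\to\mathbb C$ has the same variance $V$ under $p$ and $p^{+e_j}$, and let $\Delta$ be the difference of its two means. Then $|\Delta|^2\le100\beta V$.*

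*Proof.* Put $q=p^{+e_j}$, and let $c$ be the midpoint of the means. Then $\Delta=\sum(f-c)(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Cauchy–Schwarz gives
$$|\Delta|^2\le4H^2(p,q)\,\big(2V+|\Delta|^2/2\big).$$
Since $H^2\le2.4\beta\le0.4$, we get $|\Delta|^2\le40H^2V\le96\beta V$. ∎

The second tool is a central limit theorem, proved by Lindeberg's method.

**Lemma 3.3.** *Let $W_1,\dots,W_N\in\mathbb R^r$ be independent with mean zero. Put $\Sigma=\sum_i\operatorname{Cov}(W_i)$ and $\Lambda=\sum_i\mathbb E\|W_i\|^3$. There is a coupling with $\Xi\sim\mathcal N(0,\Sigma)$ such that $\mathbb E\|\sum_iW_i-\Xi\|\le3(r\Lambda)^{1/3}$.*

*Proof.* Let $\psi$ be 1-Lipschitz and put $\psi_t(y)=\mathbb E\psi(y+tG)$. Then $|\psi_t-\psi|\le t\sqrt r$. For a unit vector $u$,
$$|\partial_u^3\psi_t(y)|=t^{-2}\big|\mathbb E\big[\partial_u\psi(y+tG)\,(\langle u,G\rangle^2-1)\big]\big|\le\sqrt2\,t^{-2}.$$
Replace the $W_i$ one at a time by centered Gaussians $\Xi_i$ with the same covariances. Since $\mathbb E\|\Xi_i\|^4\le3(\mathbb E\|W_i\|^2)^2$, we have $\mathbb E\|\Xi_i\|^3\le3\mathbb E\|W_i\|^3$. By Taylor's theorem, the replacements change the expectation of $\psi_t$ by at most $\Lambda/t^2$ in total.

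Thus $|\mathbb E\psi(\sum W_i)-\mathbb E\psi(\Xi)|\le2t\sqrt r+\Lambda/t^2$. Take $t=\Lambda^{1/3}r^{-1/6}$ and apply Kantorovich–Rubinstein duality. ∎

## 4 The Reduction

Fix a $\beta$-private protocol and a target error $\eta\in(0,1)$. For a large absolute constant $C$, assume that
$$k\ge C\,(s^{14}\eta^{-7}+\log m),\qquad M\ge C\Big(\frac{kmn}{\beta\eta}\Big)^4.\tag{1}$$
Section 4.1 constructs the Gaussian sketch, and Section 4.2 analyzes it. Table 1 lists the parameters.

**Table 1: Parameters of the reduction.**

| Role | Value |
|---|---|
| Error per step | $\eta_0=\eta/10$ |
| Sites per group | $N=\lfloor k/2\rfloor-1$ |
| Rows and noise | $r=22s$, $\ \sigma^2=k/(1200\beta)$ |
| Spectral threshold and radius | $L=s+2\ln(1/\eta_0)$, $\ \theta=64\sqrt{\beta L/N}$ |
| Auxiliary noise | $\kappa=\theta\sqrt{2r/\beta}$ |
| Small masks | $R_2=\lceil100/\beta^2\rceil$, $\ n'=n+NR_2$ |
| Spectral resolution | $\omega=\eta_0/(2n'\sqrt m)$ |
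| Large masks | $R_1=R_2+\lceil4r/\omega^2\rceil$ |
| Uniform mask | $b=NR_1+2n'$, $\ Q=\lceil2mb/\eta_0^2\rceil$ |

Since $L^3=O(s^3/\eta)$, condition (1) implies
$$
\begin{gathered}
N\ge\max(k/3,\,8L),\qquad r\theta\le\pi,\qquad 2me^{-N/8}+e^{-N}\le\eta_0,\\
5000\,r^{11/6}L^{1/2}N^{-1/6}\le\eta_0,\qquad n'+NR_1+Q\le M.
\end{gathered}\tag{2}
$$
We may assume $k=2N+2$. If $k$ is odd, give the first site the zero vector and treat its message as a public coin.

### 4.1 Algorithm Description

We give random masks to the first $k-1$ sites, and give the last site $x$ minus their sum. The first $k-1$ messages are then independent of $x$. It remains to sample the last site's input, conditioned on those messages, from a Gaussian sketch of $x$.

The masks have two roles. The first $N$ masks, together with one uniform mask, hide everything about $x$ except $r$ real linear measurements. The next $N$ masks blur these measurements by approximately Gaussian noise.

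**Sketch Construction.** Let $\gamma_\ell$ be the law of a vector with $m$ independent $\operatorname{Bin}(R_\ell,1/2)$ coordinates.

> **Algorithm 1: Choosing the sketch**
>
> 1. Independently draw $Z_1,\dots,Z_N\sim\gamma_1$, then $Z_{N+1},\dots,Z_{2N}\sim\gamma_2$, and $U$ uniformly from $\{0,\dots,Q-1\}^m$. Run the first $k-1$ sites on these vectors, in this order. Let $\tau$ consist of the public coins and their messages.
> 2. Let $p_1,\dots,p_N$ and $p_U$ be the laws of $Z_1,\dots,Z_N$ and $U$ given $\tau$. Put
> $$\Gamma=\Big\{\xi\in[-\pi,\pi]^m:\ \prod_{i\le N}|\hat p_i(\xi)|\ge e^{-L}\Big\}.$$
> 3. Among all $0\le d\le m$ and $\xi_1,\dots,\xi_d\in\Gamma$, maximize $\omega^{-d}\operatorname{vol}_d(\xi_1,\dots,\xi_d)$. Here $\operatorname{vol}_d$ is the volume of the spanned parallelepiped, the empty tuple has value one, and ties are broken by a fixed rule.
> 4. Let $B\in\mathbb R^{r\times m}$ have rows $\xi_1,\dots,\xi_d$, padded with zero rows. If $d>r$ or some entry exceeds $\theta$ in magnitude, set $B=0$ instead.
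> 5. For $N<i\le2N$, draw $Y_i=BZ_i+\kappa G_i$ with independent standard Gaussians $G_i$. Let $p_i$ be the law of $Z_i$ given $(\tau,Y)$. Put
> $$\mu=\sum_{N<i\le 2N}\mathbb E_{p_i}[BZ_i],\qquad\Sigma=\sum_{N<i\le 2N}\operatorname{Cov}_{p_i}(BZ_i).$$
> 6. Put $A=\sigma\Sigma^{\dagger/2}B$, where $\Sigma^{\dagger/2}$ is the square root of the pseudoinverse. If a column has norm greater than one, set $A=0$ instead. Retain $(\tau,Y)$ and discard the masks.

The maximum in Step 3 exists because $\Gamma$ is compact. In every case, $\|Be_j\|^2\le r\theta^2$.

**Query Processing.** Write $T=Z_1+\dots+Z_N+U$.

> **Algorithm 2: Decoding $y=Ax+\sigma G$**
>
> 1. Compute $y'=\sigma^{-1}\Sigma^{1/2}y-\mu$.
> 2. Find $\tilde v\in\mathbb Z^m\cap[-n',n']^m$ minimizing $\|B\tilde v-y'\|$.
> 3. Draw a fresh copy of $T$ from its law given $\tau$.
> 4. Run the last site on $\tilde v-T$ with history $\tau$, and output the completed transcript.

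By (2), all inputs given to the sites lie in $[-M,M]^m$.

### 4.2 Theoretical Analysis

We begin with the conditional laws of the masks.

**Lemma 4.1.** *Given $(\tau,Y)$, the masks are independent, with laws $p_1,\dots,p_{2N},p_U$. With probability at least $1-3\eta_0$, all of the following hold.*

*(a) For every $j\in[m]$, each of the groups $p_1,\dots,p_N$ and $p_{N+1},\dots,p_{2N}$ contains at least $N/4$ distributions that are $j$-smooth.*

*(b) $\frac1N\sum_{i\le N}\mathrm{KL}(p_i\|\gamma_1)\le s+1$.*

*(c) $\max_zp_U(z)\le2^sQ^{-m}/\eta_0$.*

*(d) Under $p_U$, every coordinate of $U$ lies in $[b,Q-1-b]$, except on an event of probability at most $\eta_0$.*

*Proof.* For a fixed $\tau$, the probability of the messages is a product of factors, each involving one mask. So $p_1,\dots,p_N$, and hence $B$, are determined by the public coins and the first $N$ messages. Each $Y_i$ contributes one more factor, involving only $Z_i$. This proves independence.

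For (a), reveal the *observations* in order. The observation of site $i$ is its message, together with $Y_i$ if $i>N$. Fix the history before site $i$. Let $\gamma$ be the prior of $Z_i$, and let $K(o\mid z)$ be the probability or density of observation $o$ given $Z_i=z$. Bayes' rule gives
$$\mathbb E\big[1-H^2(p_i,p_i^{+e_j})\big]=\sum_z\sqrt{\gamma(z)\gamma(z-e_j)}\int\sqrt{K(o\mid z)K(o\mid z-e_j)}\,do.$$
By privacy and the formula for the Hellinger distance between Gaussians, the integral is at least
$$(1-\beta)\exp\big(-\|Be_j\|^2/(8\kappa^2)\big)\ge(1-\beta)(1-\beta/16).$$
Also $H^2(\gamma,\gamma^{+e_j})\le\mathrm{TV}(\gamma,\gamma^{+e_j})\le R_2^{-1/2}\le\beta/10$. Therefore $\mathbb EH^2(p_i,p_i^{+e_j})\le1.2\beta$.

By Markov's inequality, $p_i$ is $j$-smooth with probability at least $1/2$, whatever the history. The number of $j$-smooth members of a group thus dominates $\operatorname{Bin}(N,1/2)$. Hoeffding's inequality and a union bound show that (a) fails with probability at most $2me^{-N/8}$.

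For (b), let $q_i$ be the probability of the observed $i$-th message given its history. Then $p_i\le\gamma_1/q_i$, so $\mathrm{KL}(p_i\|\gamma_1)\le\ln(1/q_i)$. There are at most $2^{sN}$ possibilities for the first $N$ messages. Hence $\prod_{i\le N}q_i\ge2^{-sN}e^{-N}$ except with probability $e^{-N}$, which gives (b).

Similarly, the message of the site holding $U$ has conditional probability at least $\eta_02^{-s}$, except with probability $\eta_0$. This gives (c). The exceptional event in (d) has prior probability at most $2mb/Q\le\eta_0^2$, so (d) fails with probability at most $\eta_0$. Adding these bounds and using (2) completes the proof. ∎

Call $(\tau,Y)$ *good* if (a)–(d) hold. We next show that $B$ captures all of $\Gamma$. Privacy forces $\Gamma$ close to the origin, so its elements can be treated as real vectors, without reduction modulo $2\pi$. The message length then bounds its approximate dimension.

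**Lemma 4.2.** *If $(\tau,Y)$ is good, the fallback in Step 4 does not occur. Moreover, for all $\xi\in\Gamma$ and $v\in\mathbb R^m$,*
$$|\langle\xi,v\rangle|\le\sqrt r\,\|Bv\|+\omega\|v\|.$$

*Proof.* We first show that $\Gamma\subseteq[-\theta,\theta]^m$. Fix $\xi\in\Gamma$ and a coordinate $j$, and write $\xi(j)$ for that coordinate. Apply Lemma 3.2 to $f(z)=e^{\mathrm i\langle\xi,z\rangle}$. For every $j$-smooth $p_i$ it gives
$$|\hat p_i(\xi)|^2\,|e^{\mathrm i\xi(j)}-1|^2\le100\beta\,\big(1-|\hat p_i(\xi)|^2\big).$$
Equivalently, $|\hat p_i(\xi)|^{-2}\ge1+t$, where $t=|e^{\mathrm i\xi(j)}-1|^2/(100\beta)$. By (a), $(1+t)^{N/4}\le e^{2L}$. Since $8L\le N$, this gives $t\le16L/N$. Thus
$$\xi(j)^2\le\frac{\pi^2}4\cdot100\beta t\le\theta^2.$$

Next, the maximality in Step 3 has three consequences.

- Deleting $\xi_a$ cannot increase the objective. So $\xi_a$ is at distance at least $\omega$ from the span of the other chosen vectors.
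- Adding $\xi\in\Gamma$ cannot increase the objective. So $\xi=\sum_ac_a\xi_a+\xi^\perp$, where $\xi^\perp$ is orthogonal to the span and $\|\xi^\perp\|\le\omega$.
- Replacing $\xi_a$ by $\xi$ multiplies the volume by at least $|c_a|$. So $|c_a|\le1$.

The last two facts give the claimed inequality once we know that $d\le r$.

Suppose that $d\ge r$, and keep only $\xi_1,\dots,\xi_r$. We use the Riesz product argument behind Chang's lemma. Every nontrivial combination $\zeta$ of these vectors with coefficients in $\{-1,0,1\}$ has $\|\zeta\|\ge\omega$ and $\|\zeta\|_\infty\le r\theta\le\pi$. Therefore
$$|\hat\gamma_1(\zeta)|=\prod_j|\cos(\zeta(j)/2)|^{R_1}\le e^{-R_1\omega^2/8}\le e^{-r/2}.$$
Fix $i\le N$, and choose phases $\phi_a$ such that $\mathbb E_{p_i}\cos(\langle\xi_a,Z\rangle+\phi_a)=|\hat p_i(\xi_a)|$. Put
$$F(z)=\prod_{a\le r}\Big(1+\tfrac12\cos(\langle\xi_a,z\rangle+\phi_a)\Big).$$
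Expanding the product gives $\mathbb E_{\gamma_1}F\le1+(3/2)^re^{-r/2}\le2$. We have $\ln(1+c/2)\ge c/2-1/4$ for $|c|\le1$. Together with the variational inequality for KL divergence, this yields
$$\frac12\sum_{a\le r}|\hat p_i(\xi_a)|-\frac r4\le\mathbb E_{p_i}\ln F\le\mathrm{KL}(p_i\|\gamma_1)+\ln2.$$
By the AM–GM inequality, $\frac1N\sum_{i\le N}|\hat p_i(\xi_a)|\ge e^{-L/N}\ge3/4$. Averaging over $i$ and using (b) gives $r/8\le s+1+\ln2$. This is false for $r=22s$ and $s\ge1$. Hence $d<r$. ∎

It follows that $T$ hides every bounded shift whose image under $B$ is small.

**Lemma 4.3.** *Condition on a good $(\tau,Y)$. For every $v\in\mathbb Z^m$ with $\|v\|_\infty\le2n'$,*
$$\mathrm{TV}(T+v,\,T)\le3\sqrt r\,\|Bv\|+6\eta_0.$$

*Proof.* Put $\lambda=\sqrt r\|Bv\|+\eta_0$. We may assume $\lambda\le1$, since otherwise the bound is trivial. Because $\omega\|v\|\le\eta_0$, Lemma 4.2 gives $|\langle\xi,v\rangle|\le\lambda$ for all $\xi\in\Gamma$.

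We use a de la Vallée Poussin kernel. For $0<u\le2$, let $\phi_u$ be the real sequence on $\mathbb Z$ with Fourier transform $\sqrt{2\pi/u}\,\mathbf 1_{[-u/2,u/2]}$, and put $K_u=\phi_u^2$. Then $\hat K_u(\alpha)=(1-|\alpha|/u)_+$ on $[-\pi,\pi]$. By Parseval's identity, $\|\phi_u\|_2=1$ and $\|\phi_u(\cdot-1)-\phi_u\|_2\le u/2$. Cauchy–Schwarz then gives $\|K_u(\cdot-1)-K_u\|_1\le u$.

Consequently, $V=2K_{2\lambda}-K_\lambda$ satisfies
$$0\le\hat V\le1,\qquad\hat V=1\text{ on }[-\lambda,\lambda],\qquad\|V(\cdot-1)-V\|_1\le5\lambda.$$

Let $f$ be the law of $T\bmod Q$ on $\mathbb Z_Q^m$, and put $f_0=\sum_{a\in\mathbb Z}V(a)f(\cdot-av)$. Then $\|f_0(\cdot-v)-f_0\|_1\le5\lambda$. Represent the characters of $\mathbb Z_Q^m$ by vectors $\xi\in[-\pi,\pi]^m$. The Fourier transform of $f-f_0$ is
$$\big(1-\hat V(\langle\xi,v\rangle)\big)\,\hat p_U(\xi)\prod_{i\le N}\hat p_i(\xi).$$
It vanishes on $\Gamma$ and has magnitude at most $e^{-L}|\hat p_U(\xi)|$ elsewhere. By Cauchy–Schwarz, Parseval's identity, and (c),
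$$\|f-f_0\|_1\le Q^{m/2}e^{-L}\|p_U\|_2\le e^{-L}\sqrt{2^s/\eta_0}\le\eta_0.$$
So $T$ and $T+v$, reduced modulo $Q$, are within total variation $2.5\lambda+\eta_0$.

By (d), each of $T$ and $T+v$ lies in $\{0,\dots,Q-1\}^m$ except with probability $\eta_0$. Their distance on $\mathbb Z^m$ is therefore at most $2.5\lambda+3\eta_0$, which proves the lemma. ∎

The Fourier argument bounds the columns of $B$ only up to factors polynomial in $s$. Measuring them against the covariance of the second group of masks removes this loss.

**Lemma 4.4.** *If $(\tau,Y)$ is good, the fallback in Step 6 does not occur, and $\sigma^{-1}\Sigma^{1/2}A=B$.*

*Proof.* Fix $j\in[m]$ and $u\in\mathbb R^r$. Apply Lemma 3.2 to $f(z)=\langle u,Bz\rangle$. For every $j$-smooth $p_i$ in the second group,
$$\langle u,Be_j\rangle^2\le100\beta\;u^\top\operatorname{Cov}_{p_i}(BZ_i)\,u.$$
Summing over at least $N/4$ such sites gives
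$$\langle u,Be_j\rangle^2\le\frac{400\beta}N\,u^\top\Sigma u\le\sigma^{-2}\,u^\top\Sigma u.$$
Taking $u\in\ker\Sigma$ shows that $Be_j$ lies in the range of $\Sigma$. Taking $u=\Sigma^\dagger Be_j$ shows that $\|\Sigma^{\dagger/2}Be_j\|\le1/\sigma$. Both claims follow. ∎

We can now state and prove the main result.

**Theorem 4.5.** *There is an absolute constant $C$ for which the following holds. Let $0<\beta\le1/6$ and $0<\eta<1$, and suppose that*
$$k\ge C\,(s^{14}\eta^{-7}+\log m),\qquad M\ge C\big(kmn/(\beta\eta)\big)^4.$$
*Consider any $\beta$-private protocol in which $k$ sites with inputs in $\mathbb Z^m\cap[-M,M]^m$ each send one $s$-bit message. There is a Gaussian sketch with $22s$ rows and $\sigma^2=k/(1200\beta)$ that has these properties.*

1. *For every $x\in\mathbb Z^m\cap[-n,n]^m$, there is a random choice of site vectors summing to $x$ on which the transcript is within total variation $\eta$ of $\mathsf{Dec}(Ax+\sigma G)$.*
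2. *Every task that the protocol solves with failure probability $\varphi$ can be solved from this sketch with failure probability at most $\varphi+\eta$.*

*Proof.* We use Algorithms 1 and 2. Fix $x$. In the *real experiment*, the first $k-1$ sites receive the masks, and the last site receives
$$v^*-T,\qquad\text{where }v^*=x-\sum_{N<i\le2N}Z_i.$$
These inputs sum to $x$, and $\|v^*\|_\infty\le n'$. Generate $Y$ in the real experiment as in Algorithm 1. Then $(\tau,Y)$ has the same law in the real experiment and in the simulation. It suffices to compare the last site's input given $(\tau,Y)$.

Fix a good $(\tau,Y)$. For $N<i\le2N$, put $W_i=BZ_i-\mathbb E_{p_i}[BZ_i]$. These vectors are conditionally independent with mean zero, and
$$Bv^*=Bx-\mu-\sum_iW_i.$$
By Lemma 4.4, the decoder computes
$$y'=Bx-\mu+\Xi,\qquad\Xi\sim\mathcal N(0,\Sigma).$$
Use Lemma 3.3 to couple $\Xi$ with $-\sum_iW_i$, and hence with $v^*$, independently of $T$. Put $D=\|Bv^*-y'\|$. Its conditional expectation is at most $3(r\Lambda)^{1/3}$, where $\Lambda=\sum_i\mathbb E[\|W_i\|^3\mid\tau,Y]$.

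The vector $v^*$ is feasible in Step 2 of Algorithm 2, so $\|B(\tilde v-v^*)\|\le2D$. In both experiments, $T$ is conditionally independent of the vector from which it is subtracted. Lemma 4.3 therefore shows that the conditional laws of $\tilde v-T$ and $v^*-T$ are within total variation
$$18\sqrt r\,(r\Lambda)^{1/3}+6\eta_0.$$

It remains to average over $(\tau,Y)$. Since $BZ_i=Y_i-\kappa G_i$, we have $W_i=-\kappa\,(G_i-\mathbb E[G_i\mid\tau,Y])$. Without conditioning,
$$\mathbb E\|W_i\|^3\le8\kappa^3\,\mathbb E\|G_i\|^3\le19\kappa^3r^{3/2}.$$
Also $\kappa\le91\sqrt{rL/N}$. By Jensen's inequality and (2),
$$\mathbb E\big[18\sqrt r\,(r\Lambda)^{1/3}\big]\le18\cdot19^{1/3}\,r^{4/3}N^{1/3}\kappa\le5000\,r^{11/6}L^{1/2}N^{-1/6}\le\eta_0.$$
Adding the probability $3\eta_0$ that $(\tau,Y)$ is not good gives a total distance of at most $10\eta_0=\eta$. This proves the first claim. The second follows by computing the protocol's output from the simulated transcript. ∎

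**Comparison with Existing Reductions.** The reductions in [4, 15, 17] preserve the size of a sketch. Theorem 4.5 also preserves its privacy, up to a factor independent of $s$, $m$, $n$, and $k$. The optimality results in [9, 10, 11] concern particular kinds of queries or inputs, whereas one matrix distribution here serves every task that the protocol solves.

For $\rho$-zCDP, the theorem gives $\sigma^2=k/(600\rho)$, while Proposition 3.1 implements every Gaussian sketch with $\sigma^2=k/\rho$. The variance in the theorem thus cannot be raised by more than a constant factor, as estimating a single count already shows.

All masks are nonnegative, so only the last site makes deletions. If $x\ge0$, every prefix of the concatenated substreams can be taken to have nonnegative frequencies. For tasks on nonnegative vectors, the theorem therefore applies even to protocols that are correct only on strict turnstile streams.

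## 5 Applications

### 5.1 A Normal Form for Sites and Sliding Windows

**Corollary 5.1.** *Suppose that a protocol satisfying the hypotheses of Theorem 4.5 solves a task with failure probability $\varphi$.*

1. *For every $k'\ge1$, a simultaneous $k'$-site protocol solves the task with failure probability at most $\varphi+2\eta$. It satisfies $(1200\beta k'/k)$-zCDP, and its messages are rounded noisy linear sketches of $O(s\log(k'M))$ bits.*
2. *Divide a fixed stream into substreams, and let the window consist of the last $k$ of them. A trusted curator can answer the task on the window at the end of every substream, so that the whole output sequence satisfies $O(\beta\log^2k/k)$-zCDP. Each answer whose window vector is in the task's domain fails with probability at most $\varphi+\eta$.*

*Proof.* The first claim combines Theorem 4.5 with Proposition 3.1.

For the second, we use the tree mechanism [21]. Put $\ell=\lfloor\log_2k\rfloor+1$. For each dyadic interval of at most $k$ substreams, release its image under $A$ plus Gaussian noise of variance $\sigma^2/(2\ell)$ per coordinate. An update belongs to $\ell$ intervals, so the releases together satisfy $(\ell^2/\sigma^2)$-zCDP. A window is a disjoint union of at most $2\ell$ intervals. Sum their releases, add noise to bring the variance up to $\sigma^2$, and decode. ∎

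Taking $k'=k$ gives the normal form promised in the introduction. The second claim shows that, under these hypotheses, privatizing the $k$ substreams of a window separately is wasteful for every task. A trusted curator can give the same answers with a privacy parameter smaller by a factor $\Omega(k/\log^2k)$.

### 5.2 A Dichotomy for Frequency Statistics

We first show that a small Gaussian sketch cannot see past the second moment of small frequencies. For an integer $a\ge0$, define two distributions on frequencies:
$$\nu_0=\tfrac14\delta_a+\tfrac34\delta_{a+2},\qquad\nu_1=\tfrac34\delta_{a+1}+\tfrac14\delta_{a+3}.$$
Both have mean $a+3/2$ and variance $3/4$.

**Lemma 5.2.** *Let $A$ have $r$ rows and columns of norm at most one, and let $\sigma\ge1$. The laws of $Ax+\sigma G$ for $x\sim\nu_0^{\otimes m}$ and for $x\sim\nu_1^{\otimes m}$ are within total variation $O(r\ln(m+1)/\sigma)$.*

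*Proof.* Starting from either distribution, replace $x_1,\dots,x_m$ in order by Gaussians of the same mean and variance. The final law is the same in both cases.

Write $A_j$ for the $j$-th column. At step $j$, the sketch contains an independent Gaussian summand with covariance
$$\Sigma_j=\sigma^2I+\tfrac34\sum_{l<j}A_lA_l^\top.$$
Put $\ell_j=A_j^\top\Sigma_j^{-1}A_j$, so that $\ell_j\le\sigma^{-2}$. As a function of $x_j$, the probability of any fixed event has third derivative at most $\sqrt6\,\ell_j^{3/2}$ in magnitude. By Taylor's theorem, step $j$ costs $O(\ell_j^{3/2})=O(\ell_j/\sigma)$.

Finally, we use the standard determinant bound for online leverage scores. Since $\det\Sigma_{j+1}=(1+\frac34\ell_j)\det\Sigma_j$ and $\ell_j\le1$,
$$\sum_j\tfrac34\ell_j\le2\ln\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le2r\ln(m+1).\qquad∎$$

**Theorem 5.3.** *Fix an integer $h\ge3$, a function $g:\{0,\dots,h\}\to\mathbb R$, and $0<\rho\le1/3$. Let $k$ be sufficiently large, let $k^{h+1}\le m\le\exp(k^{1/3})$, and allow signed site vectors with $M=m^7$. For a constant $\alpha>0$, consider estimating $\sum_jg(x_j)$ within $\alpha m$, with probability at least $2/3$, for sums $x\in\{0,\dots,h\}^m$. Implicit constants may depend on $g$, $\rho$, and $\alpha$.*

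1. *If $g$ agrees with a polynomial of degree at most two, then for every $\alpha$ there is a $\rho$-zCDP protocol with $O(\log m)$-bit messages.*
2. *Otherwise, there is an $\alpha>0$ for which every $\rho$-zCDP protocol needs messages of $\Omega(k^{1/14})$ bits.*
3. *For every $g$ and $\alpha$, messages of $O(\log m)$ bits suffice without privacy, and $O(k^h\log m)$ bits suffice with $\rho$-zCDP.*

*Proof.* For the private upper bounds, Proposition 3.1 lets us work with Gaussian sketches having $\sigma^2=k/\rho$.

For the first claim, use one row with all entries $1/\sqrt2$, and $t$ rows of independent signs scaled by $1/\sqrt{2t}$, as in [22]. The first row estimates $\sum_jx_j$ with standard deviation $O(\sigma)$. If $y$ denotes the other $t$ measurements, then $2(\|y\|^2-t\sigma^2)$ is an unbiased estimate of $\|x\|^2$. Its standard deviation is
$$O\big(\|x\|^2/\sqrt t+\sigma\|x\|+\sigma^2\sqrt t\big).$$
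Since $\|x\|^2\le h^2m$ and $\sigma^2=o(m)$, a large constant $t$ suffices.

For the second claim, some third difference
$$\Delta=g(a+3)-3g(a+2)+3g(a+1)-g(a)$$
is nonzero. The means of $g$ under $\nu_0$ and $\nu_1$ differ by $|\Delta|/4$. Take $\alpha=|\Delta|/16$. By Chebyshev's inequality, a correct protocol distinguishes $\nu_0^{\otimes m}$ from $\nu_1^{\otimes m}$ with advantage $1/3-o(1)$, however $x$ is split among the sites.

Suppose that $s\le ck^{1/14}$ for a small constant $c$. Then Theorem 4.5 applies with $n=h$, $\beta=\rho/2$, and $\eta=0.05$. It gives a Gaussian sketch with advantage at least $0.2$. For every value of $A$, however, Lemma 5.2 bounds the advantage by $O(k^{1/14+1/3-1/2})=o(1)$. This is a contradiction.

For the third claim, the non-private protocol publicly samples $O(1)$ coordinates, and every site sends its entries in those coordinates. For the private protocol, interpolate $g$ by a polynomial $P$ of degree at most $h$. Replacing monomials by scaled Hermite polynomials gives a polynomial $\tilde P$ with $\mathbb E\tilde P(u+\sigma G)=P(u)$. For $0\le u\le h$, its variance is $O(\sigma^{2h})=O(k^h)$. Measure $O(k^h)$ distinct random coordinates, average $\tilde P$ over the measurements, and multiply by $m$. Chebyshev's inequality gives the required accuracy. ∎

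The lower bound applies to distinct counting with $h=3$. It also applies to the moment $\sum_jx_j^p$ for every $p>0$ other than $1$ and $2$. Indeed, the third difference $3^p-3\cdot2^p+3$ has at most two real zeros by Descartes' rule of signs, and these are $p=1$ and $p=2$. When $m=k^4$, each of these problems has a non-private sketch of $O(\log k)$ bits, while its optimal private sketch has $k^{\Theta(1)}$ bits.

## 6 Conclusion

When many sites each publish one small private summary and must support polynomially large deletions, their protocol might as well be a linear sketch with Gaussian noise. The conversion costs a constant factor in the zCDP parameter and a logarithmic factor in size. In this regime, designing a private federated sketch amounts to choosing a random matrix and a decoder, and lower bounds need only be proved against such matrices.

Two questions remain. The first is whether polylogarithmically many sites in $m$ suffice regardless of message length. The second is whether protocols with several rounds reduce in the same way to adaptively chosen Gaussian measurements.
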